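\documentclass[a4paper,11pt]{scrartcl}
\usepackage[english]{babel}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\vp}{\varepsilon}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\saw}{saw}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Arg}{Arg}

\title{Sharp gain thresholds for the complex double integrator under a saturated linear feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

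\begin{document}
\maketitle

\begin{abstract}
Let $\dot x=Ax-B\sigma(K^Tx)$, $x\in\R^4$, be the saturated complex double integrator in closed loop. Chitour proved that some gain $K$ makes it globally asymptotically stable if the saturation $\sigma$ is odd, non decreasing and concave on $\R_+$. We study which gains do so. The saturation may be asymmetric and non monotone, provided that $\sigma$ and $u\sigma'(u)$ have bounded variation. All stabilizing gains lie in an explicit half-hyperplane, on which we define a damping ratio $\varrho(K)$. Set $c_*=\sqrt{\pi^2/4-1}-\arccos(2/\pi)\approx0.3307$. If $0<\varrho(K)<c_*$, there are periodic trajectories of arbitrarily large amplitude. If $\varrho(K)>c_*$, all trajectories eventually stay in a fixed ball. We also give a formula for the threshold $c_\sigma\geq c_*$ of global asymptotic stability at low gain: small positive multiples of $K$ are stabilizing if $\varrho(K)>c_\sigma$, and are not if $\varrho(K)<c_\sigma$.
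\end{abstract}

\tableofcontents

\section{Introduction}
This paper is about the set of linear feedbacks $u=K^Tx$ for which a controllable system
\begin{equation}\label{eq:sys}
\dot x=Ax-B\sigma(u),\qquad x\in\R^n,\ u\in\R,
\end{equation}
with a saturation function $\sigma$, becomes globally asymptotically stable (GAS). If $A$ has no eigenvalue with positive real part, global stabilization is possible with non linear feedbacks \cite{Teel,SSY}. Linear ones fail for chains of three or more integrators \cite{Fuller,SY}. They succeed for the double integrator, and sufficient conditions for systems containing one are given in \cite{TB}. In the plane, the whole set of stabilizing gains is understood. For the double integrator this is classical: every locally stabilizing gain is globally stabilizing. The same holds for neutrally stable planar systems \cite{YSSJ}. In discrete time both statements fail because of periodic solutions \cite{YSS,YSSJ}.

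The \emph{complex double integrator} $(CDI)$ is the case where $n=4$ and $A$ has a Jordan block of order two at each of $\pm i\omega$, $\omega>0$. Chitour \cite{Ch} proved that $(CDI)$ has a stabilizing linear feedback when $\sigma$ is odd, non decreasing and concave on $\R_+$. His gains lie on one curve tending to $K=0$, along which the closed loop is compared with an averaged system. That argument does not address gains off this curve.

Here we obtain necessary conditions and sufficient conditions on $K$ which match up to the cases of equality. They hold for a larger class of saturations, defined by a bounded variation assumption. An elementary argument confines the stabilizing gains to a half-hyperplane $\cH$. On $\cH$, the averaged system is GAS as soon as a certain damping ratio $\varrho(K)$ is positive. We show that this prediction is wrong for the true system, however small the gain, and we find the correct thresholds. For gains of any size, the threshold for ultimate boundedness is
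\begin{equation}\label{eq:cstar}
c_*=\sqrt{\frac{\pi^2}4-1}-\arccos\frac2\pi=0.3306\ldots,
\end{equation}
which does not depend on $\sigma$. For small gains, the threshold for GAS is a constant $c_\sigma$, the supremum of an explicit integral. One has $c_*\le c_\sigma\leq\pi/2$ for all the saturations of \cite{Ch}, and $c_\sigma>c_*$ for the standard one. The theorem of \cite{Ch} is a special case, and it is not used in our proof.

The mechanism is as follows. In a rotating frame, a large trajectory resembles a particle in the conical potential $|X|$ with weak friction. Averaging breaks down when the particle passes near the vertex. There it receives a phase dependent amount of energy, of the same order as the loss between two passages. An exact identity for a modified angular momentum shows that only head-on passages matter in the long run, and their effect can be computed. Below the threshold, a degree argument produces trajectories which return to the vertex with the same favourable phase forever.

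The rotating frame and the averaged vector field are taken from \cite{Ch}. The energy gain is analogous to that of a ball bouncing on a vibrating table \cite{Pust,Holmes}, although no result on that model is needed. We also use classical devices: a Lur'e energy with a small cross term, a Chetaev function, and a variant of the Poincar\'e--Miranda argument.

Two questions are not settled here. The first concerns the equality cases $\varrho=c_*$ and $\varrho=c_\sigma$. The second is to decide which \emph{large} gains with $\varrho>c_*$ give GAS, and not only ultimate boundedness.

\section{Notations and statement of the main result}
For $a,a'\in\CC$, set $a\cdot a'=\re(\bar aa')$ and $a\wedge a'=\im(\bar aa')$. Total variation over $\R$ is denoted by $\Var$. The function $\saw$ is $2\pi$-periodic and equal to $1-x/\pi$ for $x\in(0,2\pi)$.

\begin{definition}[Saturation function]\label{def:sat}
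A Lipschitz function $\sigma:\R\to\R$ is a \emph{saturation function} if, for a suitable representative of $\sigma'$,
\begin{description}
\item[$(s1)$] $u\sigma(u)>0$ for $u\neq0$, and $\sigma$ has finite non zero limits $\sigma_\pm$ at $\pm\infty$;
\item[$(s2)$] $\sigma'$ is continuous at $0$ and $\sigma'(0)>0$;
\item[$(s3)$] $\sigma$ and $\psi(u):=u\sigma'(u)$ have bounded variation on $\R$.
\end{description}
\end{definition}
The saturations of \cite{Ch} satisfy these conditions. Indeed, concavity on $\R_+$ gives the continuity in $(s2)$, and $\int_0^\infty|d\psi|\leq\int_0^\infty\sigma'+\int_0^\infty u\,|d\sigma'|\leq2\sigma_+$.

For $\lambda\in(0,\infty]$ and $\varphi\in\R$, with the convention $1/\infty=0$, define
\begin{equation}\label{eq:Gamma}
\Gamma(\lambda,\varphi)=\frac{\pi}{4(\sigma_+-\sigma_-)}\int_\R\sigma'(u)\int_0^{2\pi}|\cos\theta|\,
\saw\Big(\varphi-\theta+\frac{u}{\lambda\cos\theta}\Big)\,d\theta\,du,
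\end{equation}
and let $c_\sigma$ be the supremum of $\Gamma$. The next lemma is proved in the Appendix.

\begin{lemma}\label{le:Gamma}
The function $\Gamma$ is continuous on $(0,\infty]\times\R$. It is $2\pi$-periodic with zero mean in $\varphi$, and $\max_\varphi\Gamma(\infty,\varphi)=c_*$. One has $c_*\leq c_\sigma\leq\pi\Var\sigma/(\sigma_+-\sigma_-)$. If $\sigma$ is odd and non decreasing, then $c_\sigma\leq\pi/2$. If $\sigma(u)=u/\max(1,|u|)$, then $c_\sigma>c_*$.
\end{lemma}

From now on, \eqref{eq:sys} is $(CDI)$, with $(A,B)$ controllable. To $K\in\R^4$ we attach $\alpha,\beta\in\CC$ through
\[
2K^T(sI-A)^{-1}B=\frac{\alpha}{(s-i\omega)^2}+\frac{\beta}{s-i\omega}+\frac{\bar\alpha}{(s+i\omega)^2}+\frac{\bar\beta}{s+i\omega}.
\]
By controllability, $K\mapsto(\alpha,\beta)$ is an $\R$-linear bijection onto $\CC^2$. Note that $\re\beta=K^TB$.

\begin{definition}[Stabilizing gain, damping ratio]
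A gain $K$ is \emph{stabilizing} if the origin is GAS for the closed loop $\dot x=Ax-B\sigma(K^Tx)$. Let $\cH$ be the set of gains for which $\alpha$ is real and positive. The \emph{damping ratio} of $K\in\cH$ is $\varrho(K)=\omega\re\beta/\alpha$.
\end{definition}

\begin{theorem}\label{th:main}
Consider $(CDI)$ with a saturation function $\sigma$ as in Definition~\ref{def:sat}.
\begin{description}
\item[$(i)$] Every stabilizing gain belongs to $\cH$ and has $\varrho(K)>0$. If $\alpha\notin[0,\infty)$, the closed loop has trajectories growing like $t^2$.
\item[$(ii)$] If $K\in\cH$ and $0<\varrho(K)<c_*$, the closed loop has periodic trajectories of arbitrarily large amplitude.
\item[$(iii)$] If $K\in\cH$ and $\varrho(K)>c_*$, there is $R$ such that $\limsup_{t\to\infty}\|x(t)\|\leq R$ for every trajectory.
\item[$(iv)$] For every $\delta>0$ there is $\mu_0>0$ such that a gain $K\in\cH$ with $\|K\|\leq\mu_0$ is
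\[
\begin{array}{ll}
\text{stabilizing}&\text{if }\ \omega\re\beta-c_\sigma\alpha\geq\delta\|K\|,\\
\text{not stabilizing}&\text{if }\ \omega\re\beta-c_\sigma\alpha\leq-\delta\|K\|.
\end{array}
\]
In particular, let $K\in\cH$ with $\varrho(K)\neq c_\sigma$. For all small $\vp>0$, the gain $\vp K$ is stabilizing if and only if $\varrho(K)>c_\sigma$.
\end{description}
\end{theorem}

In the normalization of \cite{Ch}, the gains used there are $(\alpha,\beta)=(\vp^2,\vp)$ with $\vp$ small. They are covered by Item $(iv)$.

\begin{remark}\label{rem:comp}
Up to a change of variables and of time scale, the closed loop reads
\[
y^{(4)}+2y''+y=-\sigma(k_0y+k_1y'+k_2y''+k_3y''').
\]
Then $\cH=\{k_1=k_3,\ k_2>k_0\}$ and $\varrho=2k_3/(k_2-k_0)$. For $K\in\cH$, the Routh--Hurwitz test shows that the linearization at the origin is Hurwitz exactly when $\varrho>0$ and $1+\sigma'(0)k_0>0$.

For example, $u=\vp(y'+y''+y''')$ is stabilizing for small $\vp>0$ if the saturation function is odd and non decreasing. The feedback $u=\vp(y'+7y''+y''')$ is locally stabilizing for every $\vp>0$, but it is globally stabilizing for no $\vp$ and no saturation function.
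\end{remark}

\section{Proof of Theorem~\ref{th:main}}
We first put the closed loop in normal form.

\begin{proposition}\label{prop:NF}
If $\alpha=0$, then $K$ is not stabilizing. If $\alpha\neq0$, a linear change of variables $x\mapsto(\xi,\eta)\in\CC^2$ brings the closed loop to
\[
\dot\xi=i\omega\xi+\eta-\beta\sigma(u),\qquad\dot\eta=i\omega\eta-\alpha\sigma(u),\qquad u=\re\xi.
\]
\end{proposition}
\begin{proof}
Let $\Pi$ be the spectral projection of $A$ at $i\omega$. It maps $\R^4$ bijectively onto the complex plane with basis $B_1=\Pi B$, $B_2=(A-i\omega)\Pi B$. Moreover $\beta=2K^TB_1$ and $\alpha=2K^TB_2$. If $\alpha=0$, all real multiples of $\re(e^{i\omega t}B_2)$ are trajectories. Otherwise, set $\xi=2K^T\Pi x$ and $\eta=2K^T(A-i\omega)\Pi x$. These satisfy the stated equations. They are coordinates because $B_1$ and $B_2$ are sent to $(\beta,\alpha)$ and $(\alpha,0)$.
\end{proof}

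Rescaling time and $\eta$ replaces $(\omega,\alpha,\beta)$ by $(1,\alpha/\omega^2,\beta/\omega)$. One can also multiply $\sigma$ and divide $\alpha,\beta$ by the same positive constant. Neither operation changes $\varrho$ or $\Gamma$. We therefore assume that
\[
\omega=1,\qquad\sigma_+-\sigma_-=\pi,
\]
and we use $\mu=|\alpha|+|\beta|$ as the norm of $K$. The variables $z=e^{-it}\xi$ and $v=e^{-it}\eta$ satisfy
\[
(T)\qquad\dot z=v-\beta g,\qquad\dot v=-\alpha g,\qquad g=e^{-it}\sigma\big(\re(e^{it}z)\big).
\]
Trajectories are defined on all of $\R$. For frozen $z$, the mean of $g$ over a period is
\[
f(z)=S(|z|)\frac z{|z|},\qquad\text{where }S(r)=\frac1{2\pi}\int_0^{2\pi}\cos\theta\,\sigma(r\cos\theta)\,d\theta .
\]
By $(s1)$ and $(s2)$, $S(r)$ lies between two positive multiples of $\min(1,r)$, and $S(r)\to1$ as $r\to\infty$. We set $F(r)=\int_0^rS$ and $\Sigma(u)=\int_0^u\sigma$.

\subsection{Smoothed variables and proof of Item $(i)$}
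Let $\chi$ be the convolution of $\frac1{2\pi}(1-\frac{|s|}{2\pi})_+$ with an even mollifier supported in $[-\frac12,\frac12]$. Then $\chi$ is smooth, even, non negative and supported in $(-7,7)$. For every $s$,
\begin{equation}\label{eq:chi}
\sum_{j\in\ZZ}\chi(s+2\pi j)=\frac1{2\pi},\qquad\sum_{j\in\ZZ}(s+2\pi j)\chi(s+2\pi j)=0.
\end{equation}
Along a trajectory of $(T)$, set
\[
Z=\chi*z,\quad V=\chi*v,\quad G=\chi*g,\quad r=|Z|,\quad D=G-f(Z).
\]
Thus $\dot Z=V-\beta G$ and $\dot V=-\alpha G$, and $D$ is the defect of averaging. We write $S$ for $S(r)$. With $\hat g(t)=\max_{|s|\leq7}|g(t+s)|\leq\|\sigma\|_\infty$, the equations give, for $|s|\leq7$,
\begin{equation}\label{eq:loc}
|v(t+s)-V(t)|+|\dot z(t+s)-V(t)|+|z(t+s)-Z(t)-sV(t)|\leq C\mu\,\hat g(t).
\end{equation}
For the last term, note that the function under the modulus has zero mean against $\chi$. Since $\sigma$ is Lipschitz, \eqref{eq:loc} also shows that
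\begin{equation}\label{eq:ghat}
\hat g\leq C(r+|V|)\qquad\text{if $\mu$ is small.}
\end{equation}
The following estimates are proved in the Appendix. It is essential that the exponent $3/2$ exceeds one.

\begin{lemma}\label{le:defect}
$(a)$ One has $|D|\leq C\min\{1,(|V|/r)^{3/2}+\mu/r\}$, where $C$ depends only on $\|\sigma\|_\infty$ and $\Var\psi$.

$(b)$ Set $w=|V|(1+r)^{-3/4}$. For every $\nu\in(0,1)$ there are $\lambda_0,C_\nu>0$ such that, if $\mu\leq1/C_\nu$ and $|V|\leq\lambda_0$, then
\[
|D|\leq(1+r)^{-3/4}\big(\nu w+C_\nu\mu(S+w)\big).
\]
\end{lemma}

\begin{proof}[Proof of Item $(i)$]
Let $\alpha\notin[0,\infty)$. Choose $\zeta\in\CC$ of modulus one with $\re\zeta>0>\re(\zeta\alpha)$, and set $Q=\re(\zeta\bar ZV)$. One has
\[
\frac d{dt}(\bar ZV)=|V|^2-\alpha rS-\overline{\beta G}\,V-\alpha\bar ZD,
\]
and $r|D|\leq C(|V|+1)$ by Lemma~\ref{le:defect}$(a)$. Hence $\dot Q\geq c(|V|^2+r)-C\geq c|Q|^{2/3}-C$ for some $c,C>0$. By \eqref{eq:loc}, $Q(0)$ can be made arbitrarily large, and then $Q$ grows at least like $t^3$. As $|V|=O(t)$ and $r=O(t^2)$, the trajectory grows like $t^2$.

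The case $\alpha=0$ is in Proposition~\ref{prop:NF}. If $K^TB=\re\beta<0$, the linearization at the origin has positive trace, so the origin is unstable. If $K^TB=0$, the vector field is divergence free. The flow then preserves volume, which excludes asymptotic stability.
\end{proof}

In the rest of this section $\alpha>0$ and $b=\beta/\alpha$, so that $\varrho=\re b$. The \emph{energy} $E=\frac12|V|^2+\alpha F(r)$ satisfies
\begin{equation}\label{eq:dE}
\dot E=-\alpha\big(V\cdot D+\alpha\varrho S^2+f(Z)\cdot(\beta D)\big).
\end{equation}
We need a second quantity. Writing $\sigma$ for $\sigma(u)$, Proposition~\ref{prop:NF} gives
\begin{gather*}
\tfrac d{dt}(\xi\wedge\eta)=\sigma\,(\alpha\im\xi-\re\beta\im\eta+\im\beta\re\eta),\\
\tfrac d{dt}\Sigma(u)=\sigma\,(-\im\xi+\re\eta-\sigma\re\beta),\qquad
\tfrac d{dt}\tfrac12|\eta|^2=-\alpha\sigma\re\eta .
\end{gather*}
Hence $J=z\wedge v+\alpha\Sigma(u)+\frac12(1+\im b)|v|^2$ obeys the exact identity
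\begin{equation}\label{eq:dJ}
\dot J=-\alpha\varrho\,\big(g\wedge v+\alpha|g|^2\big).
\end{equation}
The \emph{modified angular momentum} is $\Lambda=\chi*J-(1+\im b)E$. Both $E(t)$ and $\Lambda(t)$ are continuous, time independent functions of the state $(\xi,\eta)(t)$. By \eqref{eq:loc}, the sublevel sets of $E$ are bounded.

\subsection{Limiting behaviour of rescaled trajectories}
For $\lambda>0$, the pair $(z,v)/\lambda$ solves $(T)$ with $(\sigma,\alpha,\beta)$ replaced by $(\sigma(\lambda\,\cdot),\alpha/\lambda,\beta/\lambda)$. This rescaling divides $E$ and $\Lambda$ by $\lambda^2$. It preserves $b$, and also the constants in \eqref{eq:loc} and Lemma~\ref{le:defect}$(a)$. Large states and small gains can therefore be treated together.

\begin{definition}[Normalized sequence]
A sequence of trajectories of $(T)$, the $n$-th one having data $(\sigma(\lambda_n\cdot),\vp_n,\vp_nb_n)$ with $\vp_n>0$, is \emph{normalized} if
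\[
\lambda_n\to\lambda\in(0,\infty],\qquad\mu_n=\vp_n(1+|b_n|)\to0,\qquad E_n(0)\to\tfrac12 .
\]
\end{definition}

We mostly omit the index $n$, and all limits are for $n\to\infty$. Along such a sequence, $S$ stands for $S(\lambda_nr)$. It is uniformly bounded, it is bounded away from zero for $r\geq1$, and it tends to $1$ as $r\to\infty$, uniformly in $n$. Constants $C$, and those in $O(\cdot)$, depend only on $\sigma$ and, when $b_n$ is assumed to converge, on its limit. The index from which an estimate holds may depend on the sequence, and so may the small constants $c>0$.

\begin{lemma}\label{le:slow}
Along a subsequence of any normalized sequence, $(\vp Z(\tau/\vp),V(\tau/\vp))$ converges locally uniformly in $\tau\in\R$ to $(X(\tau),X'(\tau))$, where
\[
\tfrac12|X'|^2+|X|=\tfrac12,\qquad X''=-X/|X|\ \text{ wherever }X\neq0 .
\]
The quantity $X\wedge X'$ is constant, and it is zero if and only if $X$ has a zero $\tau_0$. In that case the zeros form the set $\tau_0+2\ZZ$, $|X'(\tau_0)|=1$, and
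\begin{equation}\label{eq:arc}
X(\tau_0+\tau)=\tau(1-|\tau|/2)X'(\tau_0),\qquad|\tau|\leq2 .
\end{equation}
\end{lemma}
\begin{proof}
The initial values are bounded, and so are the $\tau$-derivatives $V-\vp bG$ and $-G$ on compact intervals. The Arzel\`a--Ascoli theorem gives a limit, which has the form $(X,X')$ since $\vp b\to0$. Where $X\neq0$, one has $r\to\infty$, so $G\to X/|X|$ by Lemma~\ref{le:defect}$(a)$.

The functions $\frac12|X'|^2+|X|$ and $X\wedge X'$ are locally Lipschitz. Their derivatives vanish where $X\neq0$, and also almost everywhere on $\{X=0\}$, since $X'=0$ almost everywhere on that set. Hence they are constant, and the first equals $\lim E(0)=\frac12$. If $X\wedge X'=0$, then, wherever $X\neq0$, the direction of $X$ is locally constant and $|X|''=-1$. The remaining assertions follow.
\end{proof}

We work along such a subsequence. Let $\tau_0$ be a zero of $X$. By \eqref{eq:arc}, for large $n$,
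\begin{equation}\label{eq:transv}
\dot Z\cdot X'(\tau_0)\geq\tfrac12\quad\text{and}\quad|\dot Z|\leq2\qquad\text{when }|\vp t-\tau_0|\leq\tfrac13 .
\end{equation}
So there is a \emph{passage time} $t_n$ with $\vp t_n\to\tau_0$ and $Z(t_n)\cdot X'(\tau_0)=0$. On the \emph{passage interval} $|t-t_n|\leq1/(4\vp)$, one has $r(t)\geq|t-t_n|/2$.

Fix an integer $N\geq1$. Set $\cI=[-1/\vp,(2N+1)/\vp]$ and $\Theta=(1+r)^{-3/2}$. For large $n$, one has $|V|\leq2$ and $r\leq1/\vp$ on $\cI$. There are at most $N+2$ zeros of $X$ in $[-1,2N+1]$, and each passage interval contributes at most $8$ to $\int\Theta$. On the rest of $\cI$ one has $r\geq c/\vp$, so its contribution tends to zero. Using H\"older's inequality for the second assertion, we get
\begin{equation}\label{eq:Theta}
\int_\cI\Theta\,dt\leq32N,\qquad\vp\int_\cI\frac{dt}{1+r}\to0 .
\end{equation}
By Lemma~\ref{le:defect}$(a)$, $|D|\leq C(\Theta+\mu/(1+r))$ on $\cI$. Therefore
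\begin{equation}\label{eq:intD}
\int_\cI|D|\,dt\leq CN+o(1+|b|),\qquad\text{and }|D|\leq C\Theta\text{ on }\cI\text{ if $b_n$ converges.}
\end{equation}
Finally, let $\vp T\to2N$. Then $\vp\int_0^TS^2dt\to2N$, and \eqref{eq:dE} yields the energy balance
\begin{equation}\label{eq:bal}
\frac{E(T)-E(0)}\vp=-\int_0^TV\cdot D\,dt-2N\varrho+o(1+|b|).
\end{equation}

The next lemma computes the effect of a head-on passage.

\begin{lemma}\label{le:kick}
Assume that $b_n$ converges. Let $s_n$ be times such that $\vp s_n$ has a limit in $[0,2N]$, $z(s_n)\to0$ and $e^{is_n}v(s_n)\to e^{i\varphi}$. Then the quantities
\[
\int_{s_n-1/(4\vp)}^{s_n}V\cdot D\,dt,\qquad\int_{s_n}^{s_n+1/(4\vp)}V\cdot D\,dt,\qquad\frac{E(s_n)-\frac12|v(s_n)|^2}\vp
\]
have limits which depend only on $(\lambda,\varphi)$. The first two limits add up to $-2\Gamma(\lambda,\varphi)$.
\end{lemma}
\begin{proof}
Locally uniformly in $s$, one has $e^{is_n}(z,v)(s_n+s)\to(s,1)e^{i\varphi}$, and the same holds for $(Z,V)$. Hence $v(s_n)\cdot g(s_n+s)$ converges, boundedly and almost everywhere, to
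\begin{equation}\label{eq:h}
h_{\lambda,\varphi}(s)=\cos(s+\varphi)\,\sigma\big(\lambda s\cos(s+\varphi)\big),
\end{equation}
where $\sigma(\pm\infty)=\sigma_\pm$. It follows that, for $s\neq0$,
\[
(V\cdot D)(s_n+s)\to k(s):=(\chi*h_{\lambda,\varphi})(s)-\sign(s)S(\lambda|s|),
\]
with the original function $S$ and $S(\infty)=1$. The limit of $\vp s_n$ is a zero of $X$. By \eqref{eq:transv} and \eqref{eq:intD}, the left-hand side is thus bounded by $C(1+|s|)^{-3/2}$ for $|s|\leq1/(4\vp)$. So $k$ is integrable, and the two integrals tend to $\int_{-\infty}^0k$ and $\int_0^\infty k$. The second term of $k$ is odd, so their sum is
\begin{equation}\label{eq:kick}
\lim_{R\to\infty}\int_{-R}^R(\chi*h_{\lambda,\varphi})\,ds=-2\Gamma(\lambda,\varphi).
\end{equation}
This last equality is proved in the Appendix.

The third quantity equals $F(r)+v\cdot(V-v)/\vp+O(\vp)$, evaluated at $s_n$. There $F(r)\to0$ and $V-v=-\vp\int\chi(s)\int_0^sg(s_n+s')\,ds'ds$. Its limit is therefore $-\int\chi(s)\int_0^sh_{\lambda,\varphi}(s')\,ds'ds$.
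\end{proof}

The modified angular momentum measures how far a passage is from being head-on. We now show that it is damped faster than the energy, by a logarithmic factor.

\begin{lemma}\label{le:ang}
Assume that $b_n$ converges. Set $m=S/\max(1,r)$ and $M(t)=\int_0^tm$. Then, uniformly on $\cI$, one has $\vp M\to0$ and
\begin{align}
\Lambda&=Z\wedge V+O(\vp(1+r))=z\wedge v+O(\vp(1+r)),\label{eq:L1}\\
\Lambda(t)&=\Lambda(0)e^{-\vp\varrho M(t)}+O(N\vp).\label{eq:L2}
\end{align}
If $\vp T\to2N$, then $M(T)\geq1$ for large $n$. If moreover $r(s_n)$ is bounded for some times $s_n\geq0$ such that $\vp s_n$ has a limit in $[0,2N-1]$, then $M(T)\geq c|\log\vp|$.
\end{lemma}
\begin{proof}
The convergence $\vp M\to0$ follows from \eqref{eq:Theta}. By \eqref{eq:loc},
\[
\chi*(z\wedge v)=Z\wedge V+O(\vp),\qquad\chi*|v|^2=|V|^2+O(\vp^2),\qquad|z-Z|+|v-V|=O(\vp).
\]
Since $\chi*\Sigma(u)$ and $F(r)$ are $O(1+r)$, we get \eqref{eq:L1}. Next, $f(Z)=mZ$ for $r\geq1$. Hence \eqref{eq:loc}, \eqref{eq:intD} and \eqref{eq:L1} give
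\[
\chi*(g\wedge v)=G\wedge V+O(\vp)=m\,Z\wedge V+O(\Theta+\vp)=m\Lambda+O(\Theta+\vp).
\]
Also $\dot E=O(\vp(\Theta+\vp))$ by \eqref{eq:dE}. From \eqref{eq:dJ} we obtain
\[
\dot\Lambda=-\vp\varrho\,m\Lambda+O(\vp(\Theta+\vp)).
\]
Variation of constants and \eqref{eq:Theta} give \eqref{eq:L2}.

Since $r\leq1/\vp$, one has $M(T)\geq\vp\int_0^TS\,dt\to2N$. Under the last assumption, the limit of $\vp s_n$ is a zero of $X$. By \eqref{eq:transv}, there is $s_0$ such that $1\leq r(s_n+s)\leq3s$ for $s_0\leq s\leq1/(4\vp)$. On that range $m(s_n+s)\geq c/s$, and the last claim follows.
\end{proof}

\subsection{Study of $(T)$ above the threshold}

\begin{proposition}\label{prop:dec}
Consider a normalized sequence satisfying one of the following.
\begin{description}
\item[$(A)$] $|b_n|\to\infty$ and $\re b_n\geq\delta|b_n|$ for some $\delta>0$.
\item[$(B)$] $b_n\to b_\infty$ and $\re b_\infty>\bar c\geq\max_\varphi\Gamma(\lambda,\varphi)$ for some number $\bar c$.
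\end{description}
There are an integer $N\geq1$ and $\gamma\geq0$ such that $W=E+\gamma|\Lambda|$ satisfies
\[
W(2N/\vp)\leq W(0)-\vp\qquad\text{for all large }n.
\]
In case $(A)$, $N=1$ and $\gamma=0$. In case $(B)$, $N$ and $\gamma$ depend only on $\sigma$, $b_\infty$ and $\bar c$.
\end{proposition}
\begin{proof}
It suffices that every subsequence have a further subsequence satisfying the inequality, so we extract freely. Set $T=2N/\vp$. In case $(A)$, \eqref{eq:intD} and \eqref{eq:bal} give
\[
(E(T)-E(0))/\vp\leq C-2\delta|b|+o(|b|)\to-\infty .
\]

In case $(B)$, set $d=\re b_\infty-\bar c>0$ and let $N\geq2$. Note that $\bar c\geq0$, since $\Gamma$ has zero mean. By \eqref{eq:intD}, \eqref{eq:bal} and \eqref{eq:L2}, there is $C_1>0$, depending only on $\sigma$ and $b_\infty$, such that for large $n$
\begin{equation}\label{eq:two}
\frac{E(T)-E(0)}\vp\leq C_1N,\qquad
\frac{|\Lambda(T)|-|\Lambda(0)|}\vp\leq-\frac\varrho2|\Lambda(0)|M(T)+C_1N .
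\end{equation}
Take $\gamma=d/C_1$. We may assume that $|\Lambda(0)|\to L\in[0,\infty]$. If $L=\infty$, then $(W(T)-W(0))/\vp\to-\infty$, because $M(T)\geq1$.

Let $L<\infty$. By \eqref{eq:L1}, $X\wedge X'=0$, so $X$ has zeros. Consider a zero $\tau_0\in[0,2N]$ and its passage time $t_n$. The vector $Z(t_n)$ is orthogonal to $X'(\tau_0)=\lim V(t_n)$, so $|Z\wedge V|=r(1+o(1))$ at $t_n$. Then \eqref{eq:L1} and \eqref{eq:L2} show that $r(t_n)\to L$.

If $L>0$, apply Lemma~\ref{le:ang} to the passage time of the zero lying in $(0,2]$. It gives $M(T)\to\infty$, and again $(W(T)-W(0))/\vp\to-\infty$.

If $L=0$, then, after extraction, Lemma~\ref{le:kick} applies to the passage time of each zero in $(0,2N)$. There are at most $N$ such zeros, and in the limit each contributes at most $2\bar c$ to $-\int_0^TV\cdot D$. Zeros at $0$ and $2N$, if any, contribute at most a constant $C_2$ independent of $N$, since $|D|\leq C\Theta$. The rest of $[0,T]$ contributes $o(1)$. By \eqref{eq:bal} and \eqref{eq:two},
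\[
\limsup\frac{W(T)-W(0)}\vp\leq2N\bar c+C_2-2N\re b_\infty+\gamma C_1N=C_2-dN .
\]
It remains to choose $N\geq2$ with $dN\geq C_2+2$.
\end{proof}

For small gains, trajectories of small energy are handled by a direct Lyapunov argument. No rescaling is involved here.

\begin{proposition}\label{prop:small}
For every $\delta>0$ there are $\lambda_0,\mu_1>0$ with the following property. If $\alpha>0$, $\mu\leq\mu_1$ and $\re\beta\geq\delta\mu$, then every trajectory of $(T)$ with $E(t_0)\leq\lambda_0^2/8$ for some $t_0$ tends to zero.
\end{proposition}
\begin{proof}
The map $Y(Z)=2(1-(1+r)^{-1/2})Z/r$ is of class $C^1$ and $|Y|\leq CS$. Its differential is symmetric, with eigenvalues between $(1+r)^{-3/2}$ and $C/(1+r)$. Let $\nu\in(0,1)$, take $\lambda_0$ and $C_\nu$ from Lemma~\ref{le:defect}$(b)$, and set
\[
W_0=E/\alpha-4\nu\,V\cdot Y(Z).
\]
Assume $\mu\leq1/C_\nu$ and $|V|\leq\lambda_0$. Then $|G|\leq3(S+w)$. Hence, with $C_3$ independent of $\nu$,
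\[
\tfrac d{dt}(V\cdot Y)=V\cdot dY(V-\beta G)-\alpha\,G\cdot Y\geq w^2-C_3\mu(S^2+w^2).
\]
Lemma~\ref{le:defect}$(b)$ also gives
\[
|V\cdot D|\leq\nu w^2+C_\nu\mu w(S+w),\qquad|f(Z)\cdot(\beta D)|\leq\mu S\big(w+C_\nu\mu(S+w)\big).
\]
By \eqref{eq:dE}, for some $C'_\nu$,
\[
\dot W_0\leq-(\delta-4C_3\nu)\mu S^2-3\nu w^2+C'_\nu(\mu w^2+\mu Sw+\mu^2S^2).
\]
Fix $\nu$ with $4C_3\nu\leq\delta/4$. By Young's inequality, for $\mu$ small enough,
\begin{equation}\label{eq:dW0}
\dot W_0\leq-\tfrac\delta2\mu S^2-\nu w^2 .
\end{equation}
Since $S^2\leq CF$, one has $|V\cdot Y|\leq CE/\sqrt\alpha$. Thus $E/2\leq\alpha W_0\leq3E/2$ for small $\mu$.

As long as $E\leq\lambda_0^2/2$, inequality \eqref{eq:dW0} holds and gives $E\leq3E(t_0)\leq3\lambda_0^2/8$. So it holds for all $t\geq t_0$. Its right-hand side is a negative definite function of $(Z,V)$, hence $(Z,V)\to0$. By \eqref{eq:loc} and \eqref{eq:ghat}, $(z,v)\to0$.
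\end{proof}

\subsection{Study of $(T)$ below the threshold}

\begin{proposition}\label{prop:per}
Consider gains with $\alpha_n>0$ and $\beta_n/\alpha_n\to b_\infty$. Let $\lambda_n\to\lambda\in(0,\infty]$ be positive numbers with $\bar\vp_n:=\alpha_n/\lambda_n\to0$. Assume that
\[
0<\re b_\infty<\max_\varphi\Gamma(\lambda,\varphi).
\]
Then, for large $n$, the $n$-th closed loop has a periodic trajectory with $|\eta(0)|\geq\lambda_n$.
\end{proposition}
\begin{proof}
Since $\Gamma$ is continuous, and periodic with zero mean in $\varphi$, there are $\varphi_-<\varphi_+$ and $a>0$ such that
\begin{equation}\label{eq:signs}
\Gamma(\kappa\lambda,\varphi_-)<\re b_\infty<\Gamma(\kappa\lambda,\varphi_+)\qquad\text{for }1\leq\kappa\leq1+a .
\end{equation}
Set $\ell_n=|\log\bar\vp_n|^{-1/2}$ and $P_n=[\varphi_-,\varphi_+]\times[1,1+a]\times[-\ell_n,\ell_n]$. To $(\varphi,\kappa,\ell)\in P_n$ we attach the trajectory which, after rescaling by $\kappa\lambda_n$, starts from
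\[
v(0)=e^{i\varphi},\qquad z(0)=-i\ell\,v(0).
\]
We work in these rescaled variables, for which $\vp=\bar\vp_n/\kappa$. Any sequence of points of $P_n$ gives, after extraction, a normalized sequence with $X(0)=0$. The previous estimates apply to it with $N=1$. Since the sequence is arbitrary, the assertions below hold uniformly on $P_n$ for large $n$.

\emph{The return map.} One has $\frac d{dt}(z\cdot v)=|v|^2-\vp(bg)\cdot v-\vp z\cdot g$. By \eqref{eq:arc}, this is at least $\frac12$ when $\vp t$ lies in a small fixed neighbourhood of $2$. Moreover $\vp z\cdot v$ converges to $X\cdot X'$, which changes sign at $2$. So $z\cdot v$ has exactly one zero $T$ in that range, and $T$ is continuous on $P_n$. One has $\vp T\to2$ and $v(T)/v(0)\to-1$. Define continuous real functions $\ell'$ and $\vartheta$ on $P_n$ by
\[
z(T)=-i\ell'v(T),\qquad\vartheta=T+\pi+\Arg\big(-v(T)/v(0)\big),
\]
where $\Arg$ is the principal argument. Then $e^{iT}v(T)=|v(T)|e^{i(\varphi+\vartheta)}$. Choose integers $j_n$ with $2\pi j_n\bar\vp_n\to2+a$, and set
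\[
H=(H_1,H_2,H_3)=\big(|v(T)|^2-1,\ \vartheta-2\pi j_n,\ \ell-\ell'\big).
\]
At a zero of $H$ one has $(\xi,\eta)(T)=(\xi,\eta)(0)$, which gives the required trajectory. To find a zero, we study $H$ on the faces of $P_n$.

\emph{The faces $\kappa=1$ and $\kappa=1+a$.} Since $\bar\vp_n\vartheta-2\kappa\to0$, $H_2$ is negative on the first and positive on the second.

\emph{The faces $\ell=\pm\ell_n$.} On all of $P_n$, \eqref{eq:L1} gives
\[
\Lambda(0)=\ell+O(\vp),\qquad\Lambda(T)=\ell'|v(T)|^2+O(\vp(1+|\ell'|)).
\]
By \eqref{eq:L2}, $\Lambda(T)\to0$, hence $\ell'\to0$ and $z(T)\to0$. From \eqref{eq:intD} and \eqref{eq:bal} we then get $|v(T)|^2=2E(T)+O(\vp)=1+O(\vp)$. Using \eqref{eq:L2} once more,
\[
H_3=\ell\big(1-e^{-\vp\varrho M(T)}\big)+O(\vp).
\]
Lemma~\ref{le:ang} with $s_n=0$ gives $M(T)\geq c|\log\vp|$, while $\vp M(T)\to0$. For $|\ell|=\ell_n$, the first term therefore has modulus at least $c\,\vp|\log\vp|^{1/2}$. So $H_3$ has the sign of $\ell$ on these faces.

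\emph{The faces $\varphi=\varphi_\pm$.} Consider a sequence of points of one such face at which $H_2=0$, with $\kappa\to\kappa_\infty$. Lemma~\ref{le:kick} applies at $s_n=0$ and at $s_n=T$, with the same phase $\varphi_\pm$. The two half passages add up, so $\int_0^TV\cdot D\,dt\to-2\Gamma(\kappa_\infty\lambda,\varphi_\pm)$. The two limits of $(E-\frac12|v|^2)/\vp$ are equal. Hence \eqref{eq:bal} gives
\[
\frac{H_1}{4\vp}\to\Gamma(\kappa_\infty\lambda,\varphi_\pm)-\re b_\infty .
\]
By \eqref{eq:signs}, for large $n$ one has $\pm H_1>0$ at all points of the face $\varphi=\varphi_\pm$ where $H_2=0$.

\emph{Conclusion.} First deform $H_1$ linearly to $\varphi-\frac12(\varphi_-+\varphi_+)$, keeping $H_2$ and $H_3$ fixed. Then deform $(H_2,H_3)$ linearly to $(\kappa-1-\frac a2,\ell)$. By the sign conditions above, no zero appears on $\partial P_n$ during these deformations. Thus $H$ has Brouwer degree one on $P_n$, and it vanishes somewhere.
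\end{proof}

\subsection{Proof of Items $(ii)$, $(iii)$ and $(iv)$}
\emph{Item $(ii)$.} Apply Proposition~\ref{prop:per} to the fixed gain $K$ with $\lambda_n\to\infty$, and recall that $\max_\varphi\Gamma(\infty,\varphi)=c_*$.

\medskip
For the other two items, we write the conclusion of Proposition~\ref{prop:dec} in the original variables. Given $N$ and $\gamma$, consider the inequality
\begin{equation}\label{eq:step}
W\Big(t+\frac{2N\lambda(t)}\alpha\Big)\leq W(t)-\alpha\lambda(t),\qquad\text{where }\lambda(t)=\sqrt{2E(t)} .
\end{equation}
If $t$ is taken as the origin of time and the trajectory is rescaled by $\lambda(t)$, then $E(0)=\frac12$ and $\vp=\alpha/\lambda(t)$. Inequality \eqref{eq:step} becomes $W(2N/\vp)\leq W(0)-\vp$.

\medskip
\emph{Item $(iii)$.} Take $N$ and $\gamma$ from case $(B)$, with $b_\infty=\beta/\alpha$ and $\bar c=c_*$. There is $R_0>0$ such that \eqref{eq:step} holds along every trajectory whenever $\lambda(t)\geq R_0$. Otherwise we would obtain a normalized sequence with $\lambda=\infty$ contradicting Proposition~\ref{prop:dec}.

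Given a trajectory, set $t_0=0$. Let $t_{j+1}=t_j+2N\lambda(t_j)/\alpha$ if $\lambda(t_j)\geq R_0$, and $t_{j+1}=t_j+1$ otherwise. A step of the first kind lowers $W\geq0$ by at least $\alpha R_0$, so a step of the second kind must occur. Each step of the second kind starts in a fixed bounded set, and so it ends with $W\leq R_1$, where $R_1$ does not depend on the trajectory. Consequently $W(t_j)\leq R_1$ for all large $j$. This bounds both the state at $t_j$ and the step $t_{j+1}-t_j$, independently of the trajectory. Since $t_j\to\infty$ and the vector field is globally Lipschitz, Item $(iii)$ follows.

\medskip
\emph{Item $(iv)$, stabilizing gains.} Suppose that there are non stabilizing gains $K_n\to0$ in $\cH$ with $\re\beta_n\geq c_\sigma\alpha_n+\delta\mu_n$. This means that $\re b_n\geq c_\sigma+\delta(1+|b_n|)$. After extraction, $(b_n)$ is as in case $(A)$, or as in case $(B)$ with $\bar c=c_\sigma$. This fixes $N$ and $\gamma$.

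By Remark~\ref{rem:comp}, the origin is locally asymptotically stable for large $n$. So the $n$-th closed loop has a trajectory which does not tend to zero. By Proposition~\ref{prop:small}, $\lambda(t)\geq\lambda_0/2$ at all times along it. Since $W\geq0$, inequality \eqref{eq:step} must fail at some time. Take that time as origin and rescale by the corresponding value $\lambda_n\geq\lambda_0/2$. As $\mu_n/\lambda_n\to0$, a subsequence is normalized. This contradicts Proposition~\ref{prop:dec}.

\medskip
\emph{Item $(iv)$, non stabilizing gains.} Suppose that there are stabilizing gains $K_n\to0$ with $\re b_n\leq c_\sigma-\delta(1+|b_n|)$. By Items $(i)$ and $(ii)$, $\re b_n\geq c_*$. Hence $(b_n)$ is bounded, and after extraction $b_n\to b_\infty$ with $0<\re b_\infty<c_\sigma$. By continuity of $\Gamma$, there is a finite $\lambda$ with $\max_\varphi\Gamma(\lambda,\varphi)>\re b_\infty$. Proposition~\ref{prop:per} with $\lambda_n=\lambda$ gives a non zero periodic trajectory for large $n$, which is a contradiction.

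Theorem~\ref{th:main} is proved.

\section{Appendix}
We prove here the averaging estimates, formula \eqref{eq:kick} and the properties of $\Gamma$.

\begin{proof}[Proof of Lemma~\ref{le:defect}]
$(a)$ Clearly $|D|\leq2\|\sigma\|_\infty$. Fix $t$ with $r>0$, and set $x=|V|/r$ and $y=x^2+\mu/r$. We may assume that $x+y$ is small. Write $V/Z=a_1+ia_2$ and $e^{it}Z=re^{i\theta}$. By \eqref{eq:loc}, for $|s|\leq7$ one has $z(t+s)=Ze^{p(s)+iq(s)}$, with real functions satisfying
\[
p=a_1s+O(y),\qquad q=a_2s+O(y),\qquad q'=a_2+O(y).
\]
With $\Phi(s)=\chi(s)e^{-is}$ and $U(s)=r\cos(s+\theta)$,
\[
e^{it}G=\int\Phi(s)\,\sigma\big(e^{p(s)}U(s+q(s))\big)\,ds,\qquad e^{it}f(Z)=\int\Phi(s)\,\sigma(U(s))\,ds .
\]
In the first integral, take $\tau=s+q(s)$ as the variable. Then $p=a_1\tau+O(y)$ and
\[
\Phi(s)\,ds=\big[\Phi(\tau)-a_2(\tau\Phi(\tau))'+O(y)\big]d\tau .
\]
Moreover, with $U=U(\tau)$,
\[
\sigma(e^pU)=\sigma(U)+\int_0^p\psi(e^lU)\,dl=\sigma(U)+a_1\tau\psi(U)+O\big(y+(x+y)\Omega(\tau)\big).
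\]
Here $\Omega(\tau)$ is the mass given by $|d\psi|$ to the closed interval with centre $U(\tau)$ and radius $C(x+y)r$. For $l>0$, the set of $\tau\in[-8,8]$ with $|U(\tau)-u|\leq lr$ has measure $O(\sqrt l)$, uniformly in $u\in\R$. By Fubini's theorem, $\int_{-8}^8\Omega\leq C\sqrt{x+y}\,\Var\psi$. We obtain
\[
e^{it}D=-a_2\int(\tau\Phi)'\sigma(U)\,d\tau+a_1\int\tau\Phi\,\psi(U)\,d\tau+O\big(y+(x+y)^{3/2}\big).
\]
By \eqref{eq:chi}, the translates of $\tau\Phi(\tau)$ by $2\pi\ZZ$ sum to zero, and so do those of its derivative. Since $U$ is $2\pi$-periodic, both integrals vanish. The remainder is $O(x^{3/2}+\mu/r)$.

$(b)$ Let $r_0\leq1$, and first assume $r,|V|\leq r_0$. One has
\[
D=\int\chi(s)e^{-i(t+s)}\Big[\sigma\big(\re(e^{i(t+s)}z(t+s))\big)-\sigma\big(\re(e^{i(t+s)}Z(t))\big)\Big]ds .
\]
For small $\mu$, by \eqref{eq:loc} and \eqref{eq:ghat}, both arguments of $\sigma$ are $O(r_0)$, and they differ by $s\re(e^{i(t+s)}V)+O(\mu(r+|V|))$. By $(s2)$, the bracket equals this difference times $\sigma'(0)+o(1)$, uniformly as $r_0\to0$. The term $\sigma'(0)\,s\re(e^{i(t+s)}V)$ contributes zero, by \eqref{eq:chi}. Hence $|D|\leq o(1)|V|+C\mu(r+|V|)$. This gives the claim in that region, once $r_0$ is fixed small enough in terms of $\nu$.

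For $r\geq r_0$ and $|V|\leq\lambda_0$, part $(a)$ gives
\[
|D|\leq C(r_0)(1+r)^{-3/4}\big(\sqrt{\lambda_0}\,w+\mu S\big).
\]
It suffices to choose $\lambda_0\leq r_0$ with $C(r_0)\sqrt{\lambda_0}\leq\nu$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:kick}]
Let $(\lambda,\varphi)\in(0,\infty]\times\R$ and $\chi_R=\chi*\mathbf 1_{[-R,R]}$. We must find the limit of $\int\chi_Rh_{\lambda,\varphi}$. Insert in \eqref{eq:h} the representation
\[
\sigma(x)=\frac{\sigma_++\sigma_-}2+\frac12\int_\R\sigma'(u)\sign(x-u)\,du .
\]
The constant contributes nothing, since $\chi*\cos=0$. Write $s=\theta-\varphi+2\pi j$ with $\theta\in[0,2\pi)$. Set $a=u/(\lambda\cos\theta)$ and $w_a(s)=\chi_R(s)\sign(s-a)$. Then
\[
\int\chi_Rh_{\lambda,\varphi}=\frac12\int_\R\sigma'(u)\int_0^{2\pi}|\cos\theta|\sum_{j\in\ZZ}w_a(\theta-\varphi+2\pi j)\,d\theta\,du .
\]
The distributional derivative of $\saw$ is $2\sum_j\delta_{2\pi j}-1/\pi$. For each $u$, one has $\varphi-\theta+a\notin2\pi\ZZ$ except for countably many $\theta$. For the other $\theta$, integration by parts gives
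\[
\sum_jw_a(\theta-\varphi+2\pi j)=\frac1{2\pi}\int w_a\,ds-\frac12\int\saw(s-\theta+\varphi)\,dw_a(s).
\]
The first term on the right is odd in $a$. Since $\theta\mapsto\theta+\pi$ changes $a$ into $-a$, this term disappears on integration in $\theta$.

The second term is bounded by $2$. Indeed,
\[
dw_a=2\chi_R(a)\delta_a+\big(\chi(s+R)-\chi(s-R)\big)\sign(s-a)\,ds .
\]
As $\chi*\saw=0$, that term equals $-\saw(\varphi-\theta+a)$ once $R>|a|+7$. Dominated convergence and $\sigma_+-\sigma_-=\pi$ give \eqref{eq:kick}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:Gamma}]
For fixed $(u,\lambda,\varphi)$, the argument of $\saw$ in \eqref{eq:Gamma} lies in $2\pi\ZZ$ for only countably many $\theta$. Continuity follows by dominated convergence. Periodicity and zero mean are inherited from $\saw$.

The function $\Gamma(\infty,\varphi)=\frac\pi4\int_0^{2\pi}|\cos\theta|\saw(\varphi-\theta)\,d\theta$ is odd, and its derivative is $\frac\pi2|\cos\varphi|-1$. It is therefore $\pi$-periodic and equal to $\frac\pi2\sin\varphi-\varphi$ on $[-\frac\pi2,\frac\pi2]$. Its maximum is attained at $\varphi_*=\arccos(2/\pi)$ and equals $c_*$.

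The general upper bound on $c_\sigma$ follows from $|\saw|\leq1$. If $\sigma$ is odd, the substitution $(u,\theta)\mapsto(-u,\theta+\pi)$ allows us to replace $\saw(x)$ in \eqref{eq:Gamma} by $\frac12(\saw(x)+\saw(x-\pi))$. This function is bounded by $\frac12$. If $\sigma$ is also non decreasing, we get $c_\sigma\leq\pi/2$.

Finally, let $\sigma$ be the standard saturation, multiplied by $\pi/2$ so that $\sigma_+-\sigma_-=\pi$. Set $a(s)=|\cos(s+\varphi_*)|$. By \eqref{eq:kick},
\[
\Gamma(\lambda,\varphi_*)-c_*=\frac\pi4\lim_{R\to\infty}\int\chi_R(s)\sign(s)\,a(s)\big(1-\lambda|s|a(s)\big)_+\,ds .
\]
For large $\lambda$, the integrand is supported near $0$ and near the points $s_j=\frac\pi2-\varphi_*+j\pi$. Near $0$, the variable $x=sa(s)$ satisfies
\[
a\,ds=\Big(1+\frac{\sin\varphi_*}{\cos^2\varphi_*}\,x+O(x^2)\Big)dx .
\]
On each side of $s_j$, the variable $x=|s|a(s)$ satisfies $a\,|ds|=(1+O(x))s_j^{-2}x\,|dx|$, uniformly in $j$. Since $\int_0^\infty x(1-\lambda x)_+dx=1/(6\lambda^2)$, we find
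\[
\Gamma(\lambda,\varphi_*)-c_*=\frac\pi{12\lambda^2}\Big(\frac{\sin\varphi_*}{\cos^2\varphi_*}+\sum_{j\geq0}\big(s_j^{-2}-s_{-j-1}^{-2}\big)\Big)+O(\lambda^{-3}).
\]
All terms in the bracket are positive, because $0<s_j<|s_{-j-1}|$ for $j\geq0$. Hence $c_\sigma>c_*$.
\end{proof}

\end{document}
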